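# False Sinks: Local-to-Global Identifiability and Scalable Discovery for Classes of Positive Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-and-merge causal discovery presumes that an assumption which determines small causal graphs also determines large sparse ones, and does so from few samples. We study this for an arbitrary class of mechanisms. These are positive conditional densities, each depending on all its arguments, that may be assembled freely along any DAG without hidden variables. We prove that such a class is identifiable if and only if, in each of its models, the sinks are the only variables whose conditional law given all the others belongs to the class. Three results follow for in-degree at most $d$.

First, identifiability on $d+2$ variables implies that every faithful model, of any size, is identifiable. Second, for compact classes with common lower and upper density envelopes of finite entropy, faithfulness is unnecessary. Identifiability is then settled on an explicit number of variables, and it is *equivalent* to recoverability of the DAG from $O(\log n)$ samples in time $O(n^{2d+1}\log n)$, with constants depending on the class. Third, without faithfulness and compactness, identifiability of semialgebraic classes is undecidable for four-valued variables with two parents, although it is decidable with one parent. As an application, we determine exactly which sets of noise rates make binary additive noise models identifiable.

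## 1 Introduction

Conditional independence determines a causal graph only up to Markov equivalence. To go further, one restricts the mechanisms that generate each variable from its parents. Linear non-Gaussian models, additive noise models and equal-variance models all arise this way. Each has its own identifiability proof and its own algorithms.

Cai, Zhang and Hao [1] proposed that scalability should not have to be established one class at a time. Their framework, SADA, splits the variables into small overlapping sets, runs a given solver on each, and merges the answers. They argue that the sample size is then governed by the connectivity of the graph. Their correctness theorem, however, assumes a solver that is right on every subset of variables, even when the omitted variables confound it. A subset of a model is generally not a model of the same class, so identifiability of the class does not provide such a solver.

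Two questions therefore remain. Does identifiability on small problems imply identifiability on large sparse ones? And is every identifiable class scalable?

We answer both for classes of positive mechanisms without hidden variables. Call a variable a *false sink* if it has children, yet its conditional law given all other variables is a mechanism of the class. Theorem 1 shows that false sinks are the only obstruction to identifiability. The reason is that a false sink can be given a childless twin, and exchanging the twins changes the graph but not the distribution. For in-degree at most $d$, this leads to the following picture.

| Setting | Identifiability follows from identifiability on | Result |
|---|---|---|
| Any class with $d=1$ | $3$ variables | Theorem 2 |
| Faithful models of any class | $d+2$ variables | Theorem 2 |
| Regular classes (compact, with density envelopes) | an explicit number of variables, depending on the class | Theorem 3 |
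| Semialgebraic classes, four values, $d=2$ | no computable number of variables | Theorem 4 |

For regular classes, Theorem 5 shows that identifiability alone gives polynomial-time recovery from $O(\log n)$ samples, using subproblems of at most $2d+1$ variables. It needs no faithfulness, no bound on out-degree, and no identifiability of conditional cause-effect pairs.

Section 2 reviews earlier work and Section 3 presents the framework. Section 4 analyzes exact distributions and Section 5 finite samples. Section 6 treats binary additive noise, and Section 7 concludes.

## 2 Related Work

Identifiability has been proved, under suitable conditions, for linear non-Gaussian models [2], continuous additive noise models [3, 4], discrete additive noise models [5, 6] and Gaussian models with equal variances [7].

The closest general result is due to Peters, Mooij, Janzing and Schölkopf [8, 4]. They show that a multivariate model is identifiable if suitable bivariate models, obtained by conditioning, are identifiable. This condition is sufficient but not necessary; Section 6 gives an example. Our criterion is necessary and sufficient. The removal of common sinks in Lemma 2 is taken from their argument.

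Many algorithms repeatedly find and remove a sink, using a test designed for one class [4, 9, 10]. High-dimensional guarantees are likewise known under particular variance, moment or entropy conditions [9, 11, 12]. Our results show that sink removal works for every identifiable class of positive mechanisms. Decomposition methods [1, 13] instead split the problem by conditional independence tests.

Three other ideas are borrowed. Resampling one coordinate from its full conditional is the standard way to build an exchangeable pair, as in Stein's method and conditional randomization tests [14]. Splitting the symmetrized Kullback–Leibler divergence over factors is familiar from testing graphical models [15]. Our undecidability proof uses Minsky's counter machines [16]. Implication between conditional independence statements is also undecidable [17], but that is a different problem and we do not use it.

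## 3 Sink Removal Framework

### 3.1 Preliminaries

All variables take values in one standard Borel space $\mathcal X$. Densities are taken with respect to a probability measure $\mu$ and its powers. Lebesgue or counting measure can always be replaced by an equivalent probability measure. Equalities between densities hold almost everywhere.

**Definition 1 (Class and model).** A *mechanism* of arity $r$ is a strictly positive conditional density $k(y\mid z)$, $z\in\mathcal X^r$, that depends on each of its $r$ arguments. That is, it is not almost everywhere equal to a function that omits one of them. A *class* $\mathcal F$ is any set of mechanisms that contains a *source*, meaning a mechanism of arity zero.

An *$\mathcal F$-model* on a finite set $V$ consists of a DAG, an ordering of each parent set $\mathrm{Pa}(v)$, and a mechanism $k_v\in\mathcal F$ of matching arity for each $v$. Its density is
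$$p(x)=\prod_{v\in V}k_v(x_v\mid x_{\mathrm{Pa}(v)}).$$

A mechanism may be used at any number of variables. The class need not be closed under conditioning or marginalization.

**Definition 2 (Identifiability).** $\mathcal F$ is *$n$-identifiable* if any two $\mathcal F$-models on the same set of at most $n$ variables that have the same density also have the same DAG. It is *identifiable* if this holds for all $n$.

Write $\mathrm{Ch}(u)$ for the children of $u$. The *blanket* $B(u)$ consists of its parents, its children and their other parents. A set is *ancestral* if it contains the parents of its members, and the marginal on such a set is again an $\mathcal F$-model. A model is *faithful* if all its conditional independences follow from d-separation.

The *full conditional* of $u$ is
$$g_u=p(x_u\mid x_{V\setminus u})=\frac1Z\,k_u(x_u\mid x_{\mathrm{Pa}(u)})\prod_{c\in \mathrm{Ch}(u)}k_c(x_c\mid x_{\mathrm{Pa}(c)}),\tag{1}$$
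where $Z$ normalizes over $x_u$. It involves only $u$ and $B(u)$.

The quantitative results use the following assumption.

**Assumption 1 (Regular class).** The largest arity in $\mathcal F$ is $d$, with $1\le d<\infty$, and:

1. There are $\delta\in(0,\frac12]$ and a function $M\ge1$ with $H:=\int M\log(2M)\,d\mu<\infty$ such that $\delta\le k(y\mid z)\le M(y)$ for all $k\in\mathcal F$.
2. For each $r$, the mechanisms of arity $r$ form a compact subset of $L^1(\mu^{r+1})$.

The *strength* of an argument of $k$ is $\mathbb E\int|k(y\mid z)-k(y\mid z')|\,d\mu(y)$. Here $z\sim\mu^r$, and $z'$ is $z$ with that argument redrawn from $\mu$. Strength is positive and continuous in $L^1$. In a regular class it is therefore at least some $\lambda>0$, and we put
$$\kappa=\delta^{d+1}\lambda^2/2 .$$

Every closed set of probability tables that are mechanisms of bounded arity on a finite alphabet satisfies conditions 1 and 2. So do the mechanisms $y=f(z)+\sigma(z)E$ of bounded arity with $E$ standard normal, provided that $f$, $\sigma$, $1/\sigma$ and the Lipschitz constants of $f,\sigma$ are at most a fixed constant, and all strengths are at least a fixed $\lambda$. To see this, take $\mu$ proportional to the pointwise infimum of these normal densities and apply the Arzelà–Ascoli theorem.

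In a model of a regular class, every marginal density satisfies
$$\delta^{|S|}\le p_S(x_S)\le\prod_{v\in S}M(x_v).\tag{2}$$
Indeed, bound the factors of the variables in $S$, and integrate out the others in reverse topological order.

### 3.2 Framework

**Definition 3 (False sink).** A *candidate* is a triple $(u,T,k)$, where $T$ is a tuple of distinct variables other than $u$ and $k\in\mathcal F$ has arity $|T|$. It *fits* if $g_u=k(x_u\mid x_T)$. A *false sink* is a variable that has a child and a fitting candidate.

For example, let $\mathcal F$ consist of
$$N(0,1),\qquad y=x+N(0,1),\qquad y=x/2+N(0,1/2).$$
In the model $u\to c$ built from the first two, the law of $u$ given $c$ is the third. So $u$ is a false sink.

A true sink always has a fitting candidate. Removing it is a causal cut in the sense of [1], with cut set $\mathrm{Pa}(u)$, and it leaves an $\mathcal F$-model. The framework repeats this cut. It remains to check candidates on small sets of variables.

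Let $P$ be the law of the model. For a candidate $(u,T,k)$, let $Q$ be the law obtained from $P$ by redrawing $x_u$ from $k(\cdot\mid x_T)$. For a regular class, define the *discrepancy*
$$D(u,T,k)=\sup\big|\mathbb E_P\log k'(x_w\mid x_U)-\mathbb E_Q\log k'(x_w\mid x_U)\big|.$$
The supremum is over $k'\in\mathcal F$ and tuples $(w,U)$ of distinct variables that include $u$. Each term depends on the marginal of at most $2d+1$ variables. A fitting candidate has $Q=P$, hence $D=0$.

### 3.3 Splitting and Merging

The algorithm uses a finite set $\mathcal N\subseteq\mathcal F$, a finite set $\Phi$ of bounded functions of at most $d+1$ arguments, and a tolerance $\varepsilon$. They are chosen in Section 5.

A *test* of $(u,T,k)$ is a function $\phi\in\Phi$ applied to a tuple $F$ of distinct variables that includes $u$. Its statistic is
$$\psi(x)=\phi(x_F)-\int\phi(x_F)\big|_{x_u=y}\,k(y\mid x_T)\,d\mu(y),$$
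so $\mathbb E_P\psi=\mathbb E_P\phi-\mathbb E_Q\phi$.

**Algorithm 1.**

1. *Split.* For every candidate with $k\in\mathcal N$ and each of its tests, compute the sample mean of $\psi$. The test *fails* if this mean exceeds $2\varepsilon$ in absolute value.
2. *Merge.* Set $A=V$. While $A$ is nonempty:
   - Choose a candidate $(u,T,k)$ inside $A$ that has no failed test with $F\subseteq A$. Stop if there is none.
   - Output the edges from $T$ to $u$, and delete $u$ from $A$.

With $n=|V|$, there are $O(n^{d+1})$ candidates and $O(n^{2d+1})$ tests. The statistics come from a fixed finite list of functions, and we count one evaluation as one operation. In the merge, each candidate keeps a count of its failed tests, and a test is discarded when the first of its variables is deleted. The running time on $m$ samples is therefore $O(mn^{2d+1})$.

## 4 Analysis under Exact Distributions

### 4.1 Correctness and Completeness of the Sink Criterion

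This subsection needs neither regularity nor a bound on arity.

**Lemma 1 (Twin construction).** If $u$ is a false sink of some $\mathcal F$-model, then $\mathcal F$ is not $(|B(u)|+2)$-identifiable.

*Proof.* Put $B=B(u)$ and let $(u,T,k)$ fit. Since $k$ depends on all its arguments, (1) gives $T\subseteq B$.

Build a model on $B\cup\{u\}$ in which $u$ and its children keep their parents and mechanisms, and every other variable is a source. Its graph is a subgraph of the original DAG. By (1), the full conditional of $u$ is unchanged. The new density is therefore $q(x_B)\,k(x_u\mid x_T)$, where $q$ is its marginal on $B$.

Add a variable $u'$ with parents $T$ and mechanism $k$. This gives an $\mathcal F$-model with density
$$q(x_B)\,k(x_u\mid x_T)\,k(x_{u'}\mid x_T).$$
The density is symmetric in $u$ and $u'$, so exchanging their names gives a second $\mathcal F$-model with the same density. The variable $u$ has a child in the first model and none in the second. ∎

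**Lemma 2.** If two $\mathcal F$-models with DAGs $G\ne G'$ have the same density, then some ancestral submodel of the first has a false sink.

*Proof.* Use induction on $|V|$. Let $u$ be a sink of $G'$. Its mechanism in the second model gives a fitting candidate. If $u$ has a child in $G$, we are done.

Otherwise both mechanisms of $u$ equal $g_u$. Each depends on all its arguments, so the two parent sets agree. Deleting $u$ leaves two models with the same density and different DAGs, and the induction hypothesis applies. ∎

**Theorem 1.** A class $\mathcal F$ is identifiable if and only if no $\mathcal F$-model has a false sink.

*Proof.* Lemma 1 gives necessity and Lemma 2 gives sufficiency. ∎

Thus, whatever the reason for a class being identifiable, its sinks are exactly the variables whose full conditional lies in the class.

### 4.2 Reduction to Small Problems

**Theorem 2.** Let $\mathcal F$ have arity at most $d$ and be $(d+2)$-identifiable.

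1. No faithful $\mathcal F$-model has a false sink.
2. Every $\mathcal F$-model with the same density as a faithful $\mathcal F$-model has the same DAG.
3. If $d=1$, then $\mathcal F$ is identifiable.

*Proof.* Suppose $(u,T,k)$ fits in a faithful model. Every $w\notin T\cup\{u\}$ is independent of $u$ given the remaining variables. Every $w\in B(u)$ is d-connected to $u$ given the remaining variables. Hence $B(u)\subseteq T$ and $|B(u)|\le d$, so Lemma 1 gives part 1. Ancestral submodels of faithful models are faithful, so Lemma 2 gives part 2.

For part 3, we show that when $d=1$, the function $g_u$ always depends on every $w\in B(u)$. By (1), the ratio of its values at $x_u=a$ and $x_u=a'$ has exactly one factor that involves $x_w$. Suppose that factor does not depend on $x_w$.

- If $w$ is the parent, then $k_u(a\mid x_w)=R(a,a')\,k_u(a'\mid x_w)$ for some $R$. Integrating over $a$ shows that $k_u$ omits its argument.
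- If $w$ is a child, then $k_w(x_w\mid a)=R(a,a')\,k_w(x_w\mid a')$. Integrating over $x_w$ gives $R=1$, so $k_w$ omits its argument.

Both cases contradict Definition 1. A false sink therefore has $|B(u)|=1$, and Lemma 1 and Theorem 1 finish the proof. ∎

The number $d+2$ cannot be lowered in parts 1 and 3. Consider the class
$$N(0,1),\qquad y=x_1+\dots+x_d+N(0,1),\qquad y=\tfrac12(x_1-x_2-\dots-x_d)+N(0,\tfrac12).$$
On at most $d+1$ variables, a model is either edgeless or a star directed into its centre. For $d\ge2$ the centre is the only variable correlated with two others, and for $d=1$ it is the only one with variance different from 1. So the class is $(d+1)$-identifiable. Yet the star built from the second mechanism is faithful, and each of its sources is a false sink.

Without faithfulness, the factors in (1) can cancel, and a false sink can have many more than $d$ children. In a regular class their number is still bounded, because each child carries a fixed amount of evidence about $u$.

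**Lemma 3.** In a model of a regular class, let $u$ have $r$ children and let $\eta=D(u,T,k)$. Then
$$\mathbb E\Big(\int|g_u-k|\,d\mu(x_u)\Big)^2\le(r+2)\eta,\tag{3}$$
$$r\kappa\le H+(r+1)\eta,\tag{4}$$
where $\mathbb E$ is over $x_{V\setminus u}$ drawn from $P$.

*Proof.* Write $g=g_u=e^L/Z$, where $L$ is the sum of $\log k_w$ over $w\in\{u\}\cup\mathrm{Ch}(u)$. Integrals below are over $x_u$. All expectations are finite, by (2) and the bounds
$$|\log k_w|\le\log(M(x_w)/\delta),\qquad \delta^r\le Z\le\prod_{c\in\mathrm{Ch}(u)} M(x_c).$$

The laws $P$ and $Q$ agree on $V\setminus u$, and $Z$ does not involve $x_u$. Hence
$$\mathbb E\int(g-k)\log g=\mathbb E_PL-\mathbb E_QL\le(r+1)\eta.\tag{5}$$
Also $|\mathbb E\int(g-k)\log k|\le\eta$. Therefore $\mathbb E\int(g-k)\log(g/k)\le(r+2)\eta$. The integral is $\mathrm{KL}(g\|k)+\mathrm{KL}(k\|g)$, and Pinsker's inequality $\mathrm{KL}\ge\frac12\|\cdot\|_1^2$ gives (3).

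For (4), write $k=\delta+(1-\delta)\tilde k$. Then $\tilde k$ is a density, $(1-\delta)\tilde k\le M$ and $\tilde k\le2M$. Nonnegativity of KL gives $\int g\log g\ge0$ and $\int\tilde k\log g\le\int\tilde k\log\tilde k$. It follows that
$$\int(g-k)\log g=\delta\!\int(g-1)\log g+(1-\delta)\!\int(g-\tilde k)\log g\ \ge\ \delta\!\int(g-1)\log g-H.\tag{6}$$

Let $X\sim P$, and let $X'$ be $X$ with coordinate $u$ replaced by an independent draw from $\mu$. Then
$$\mathbb E\int(g-1)\log g=\mathbb E[L(X)-L(X')].$$
The term of $u$ on the right is $\mathbb E\int(k_u-1)\log k_u\ge0$. The term of a child $c$ is
$$\mathbb E\,\mathrm{KL}\big(k_c(\cdot\mid X_{\mathrm{Pa}(c)})\,\big\|\,k_c(\cdot\mid X'_{\mathrm{Pa}(c)})\big)\ge\tfrac12\delta^d\lambda^2,$$
by Pinsker's inequality, the lower bound in (2), and Jensen's inequality. Summing over the children and using (5) and (6) gives (4). ∎

**Theorem 3.** A regular class is identifiable if and only if it is $N$-identifiable, where
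$$N=d\big(\lfloor H/\kappa\rfloor+1\big)+2 .$$

*Proof.* If the class is not identifiable, Theorem 1 gives a false sink $u$. By (4) with $\eta=0$, it has $r\le H/\kappa$ children. Thus $|B(u)|\le d(r+1)\le N-2$, and Lemma 1 applies. The converse is immediate. ∎

On a finite alphabet, call a class of bounded arity *semialgebraic* if its tables are specified by a Boolean combination of finitely many polynomial inequalities with rational coefficients. We use Tarski's theorem that the first-order theory of the reals is decidable and has effective quantifier elimination [18].

**Corollary 1.** Identifiability is decidable for semialgebraic classes of arity at most one. It is also decidable for closed semialgebraic classes, which include all finite classes of rational tables.

*Proof.* For fixed $n$, the statement that a class is $n$-identifiable is a first-order sentence over the reals. For arity at most one, take $n=3$. A closed class of larger arity on $q$ letters is regular with $\mu$ uniform and $M=q$. Search for valid rational $\delta$ and $\lambda$ using Tarski's procedure, and take any $n\ge N$. ∎

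### 4.3 Limits of the Reduction

If edges may be arbitrarily weak, the cancellations in (1) can simulate a computation.

**Theorem 4.** On $\mathcal X=\{0,1,2,3\}$, it is undecidable whether a semialgebraic class of arity at most two, with all table entries at least $1/16$, is identifiable. Moreover, for every $n$ there is a finite class of this kind that is $n$-identifiable but not identifiable.

*Proof.* It is undecidable whether a deterministic two-counter machine halts from the configuration $\xi_0=(1,0,0)$ [16]. A configuration is $\xi=(i,a,b)$, with a state $i$ from a finite set of positive integers and two counters. We allow real counters $a,b\ge0$, and read each zero test as "less than 1". The successor $\xi^+$ of a non-halting configuration is then a semialgebraic function of $\xi$, and the run from $\xi_0$ is unchanged.

**The class.** Encode $\xi$ and a scale $s\in(0,1]$ by a function $W=W_{\xi,s}$ on $\mathcal X$:
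$$W(0)=1,\quad W(1)=1+\frac{s}{i+a/(1+a)},\quad W(2)=1+\frac s{1+b},\quad W(3)=1+s.$$
The encoding is injective. The average $\bar W$ of the four values satisfies $1<\bar W\le1+3s/4$. Put $W_0=W_{\xi_0,1}$. The class has four kinds of probability tables.

- *Source:* the uniform distribution.
- *Halt*, for each halting $\xi$ and each $s$: let $k(y\mid x)=1/4$ for $x\ne1$, and $k(y\mid1)=W(y)/(4\bar W)$.
- *Step*, for each non-halting $\xi$ and each $s$: put $W'=W_{\xi^+,s/16}$ and
$$t(x')=\frac{\bar W\,(W'(x')-1)}{W(3)-\bar W},\qquad K(y\mid x')=\frac{1-t(x')}4+t(x')\,\mathbf 1\{y=3\}.$$
Let $k(y\mid x,x')=K(y\mid x')$ for $x\neq1$, and
$$k(y\mid1,x')=K(y\mid x')\,\frac{W(y)}{\bar W\,W'(x')}.$$
- *Target*, for each $\rho\in[\frac14,1)$: let $k(\cdot\mid x)$ be proportional to $(1,\rho W_0(x),1,1)$.

We have $t(0)=0$ and $0<t(x')\le7/16$ for $x'\ne0$. Also $\sum_yK(y\mid x')W(y)=\bar W\,W'(x')$, so the step tables are normalized. This sum is at most 2, so their entries are at least $9/128$. The other tables have entries at least $1/13$. Each table depends on all its arguments, and a semialgebraic description of the class is computable from the machine. Call the argument $x$ of a halt or step table its *signal*.

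By Theorem 1, it suffices to show that a false sink exists exactly when the machine halts.

**Halting gives a false sink.** Let the run be $\xi_0,\dots,\xi_\ell$, and put $W_j=W_{\xi_j,16^{-j}}$. Let $u$ be a source. Give $c_\ell$ the parent $u$ and the halt table of $W_\ell$. For $j<\ell$, give $c_j$ the parents $(u,c_{j+1})$ and the step table of $W_j$.

In the full conditional of $u$, the values 0, 2 and 3 are equally likely. The odds of 1 against 0 telescope:
$$\frac{W_\ell(x_{c_\ell})}{\bar W_\ell}\prod_{j<\ell}\frac{W_j(x_{c_j})}{\bar W_j\,W_{j+1}(x_{c_{j+1}})}=\rho\,W_0(x_{c_0}),\qquad \rho=\prod_{j\le\ell}\bar W_j^{-1}.$$
Since $\sum_j\frac34 16^{-j}\le\frac45$, we have $e^{-4/5}\le\rho<1$. The full conditional is a target table, so $u$ is a false sink.

**A false sink gives halting.** Let $u$ be a false sink of any model, with fitting mechanism $k$. Let $O_y(x)$ be the odds of $y$ against 0 in $g_u$. By (1), it is a factor from $k_u$ times one factor from each child.

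First consider $O_2$ with all other variables equal to 0. Every table gives equal probability to 0 and 2 when its arguments are 0. So $O_2(0)=1$, and the factor from $k_u$ is 1. A child contributes:

- the factor 1, if $u$ is its signal;
- the factor $1-t(2)<1$, if $u$ is the second argument of a step table;
- the factor $(3+\rho)/(3+\rho W_0(2))<1$, if it has a target table.

Hence $u$ is the signal of every child.

Each child $c$ therefore contributes $W_c(x_c)/\bar W_c$ to $O_1$, where $W_c$ is the code of its table. If $c$ has a step table, this factor is also divided by $W'_c(x_{\sigma(c)})$, where $\sigma(c)$ is its second parent. At $x=0$ these factors are below 1, and the factor from $k_u$ is at most 1. So $O_1(0)<1$, which forces $k$ to be a target table. Let $v$ be its argument.

It follows that $O_2\equiv1$. The children do not affect $O_2$, so $k_u$ always gives equal probability to 0 and 2. Halt and step tables violate this when their signal is 1. So $k_u$ is the source or a target table. We obtain, for a constant $C$,
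$$W_0(x_v)=C\,J(x)\,\frac{\prod_{c}W_c(x_c)}{\prod_{c\text{ step}}W'_c(x_{\sigma(c)})}.\tag{7}$$
Here $J=1$, or $J=W_0(x_w)$ for the parent $w$ of $u$. All codes equal 1 at 0, so $C=1$. Setting all variables but one to 0 shows that the factors in each single variable agree on the two sides.

If a child $c$ is not $\sigma(c')$ for any child $c'$, its nonconstant factor $W_c$ is uncancelled. Then $c=v$ and $W_c=W_0$. Starting from any child, we can repeatedly pass from $c$ to a child $c'$ with $\sigma(c')=c$. This follows edges of the DAG, so it ends, and it must end at $v$. The children therefore form a single sequence $c_0=v,c_1,\dots,c_\ell$ with $c_{j+1}=\sigma(c_j)$. The last one either has a halt table or has a second parent that is not a child of $u$.

Comparing the factors in $x_{c_{j+1}}$ gives $W_{c_{j+1}}=W'_{c_j}$. By injectivity and induction, $W_{c_j}=W_{\xi_j,16^{-j}}$, where $\xi_j$ is the true run.

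Suppose $c_\ell$ had a step table. The variable $\sigma(c_\ell)$ would carry the factor $1/W'_{c_\ell}$ or $W_0/W'_{c_\ell}$ on the right of (7), and none on the left. Neither factor equals 1 at the value 3, because the scale of $W'_{c_\ell}$ lies strictly between 0 and 1. So $c_\ell$ has a halt table, and the machine halts after $\ell$ steps.

**Finite classes.** Take a machine that halts after $\ell\ge n$ steps. Keep only the tables used in the model constructed above, together with its fitting target. This finite class has a false sink. Every false sink has $\ell+1$ children, so the class is $n$-identifiable by Lemma 2. ∎

There is a second limit. Our framework uses the class itself, and a solver for its small models is not an adequate substitute.

**Proposition 1.** For every $n\ge2$ there are two identifiable finite classes of arity one with the following properties. A single map from distributions to DAGs is correct for both classes on fewer than $n$ variables. Yet some distribution on $n$ variables is a chain in both classes, with opposite directions.

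*Proof.* Let $\mathcal F_1$ consist of $N(0,1)$ and $y=x+N(0,1)$. Let $\mathcal F_2$ consist of $N(0,n)$ and $y=t_jx+N(0,t_j)$, where $t_j=j/(j+1)$ and $1\le j<n$. A standard Gaussian random walk of length $n$ is an $\mathcal F_1$-model forwards and an $\mathcal F_2$-model backwards.

By the proof of Theorem 2, a false sink would be a source with one child. In $\mathcal F_1$ its conditional variance is $1/2$. In $\mathcal F_2$ it is $(1/n+t_j)^{-1}\ge1$. Neither matches a one-parent mechanism of its class, so both classes are identifiable.

Every $\mathcal F_2$-model has a variable of variance $n$, and no $\mathcal F_1$-model on fewer than $n$ variables does. The two classes thus share no small distribution, and one map serves both. ∎

## 5 Analysis under Finite Samples

### 5.1 Effects of Small Discrepancies

Identifiability is a qualitative property, and the separation between right and wrong candidates could in principle shrink as the graph grows. For regular classes it does not.

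**Lemma 4.** For every identifiable regular class there is $\gamma>0$ with the following property. In every model of the class, of any size, $D(u,T,k)\le\gamma$ implies that $u$ is a sink and that $T$ lists its parents.

*Proof.* Suppose not. Take a sequence of models and candidates $(u,T,k^{(j)})$ that violate the conclusion and have discrepancies $\eta_j\to0$.

Once $\eta_j\le\kappa/2$, inequality (4) shows that $u$ has at most $2H/\kappa+1$ children. The set $S=B(u)\cup T\cup\{u\}$ therefore has bounded size. After relabelling and passing to a subsequence, we may assume that $S$, $u$, $T$, the children of $u$, and the parent tuples of $u$ and its children do not depend on $j$.

By compactness, pass to a further subsequence on which $k^{(j)}$ and the mechanisms of $u$ and its children converge almost everywhere to members of $\mathcal F$. Let $k$ be the limit of $k^{(j)}$. Form a model on $S$ that uses the limiting mechanisms at $u$ and its children, and sources elsewhere. Let $g_u$ be its full conditional.

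The numerators in (1) converge almost everywhere. They are bounded by $M(x_u)\prod_cM(x_c)$, so the normalizers converge by dominated convergence. Thus $g_u^{(j)}\to g_u$ almost everywhere.

By (3) and the lower bound in (2), we have $g_u^{(j)}-k^{(j)}\to0$ in $L^1(\mu^S)$. Fatou's lemma gives $g_u=k(x_u\mid x_T)$. By Theorem 1, $u$ has no children. Then $g_u$ is the mechanism of $u$, so $T$ lists its parents. The same holds throughout the subsequence, a contradiction. ∎

### 5.2 Overall Guarantee

**Theorem 5.** For a regular class $\mathcal F$, with $N$ as in Theorem 3, the following are equivalent.

1. $\mathcal F$ is $N$-identifiable.
2. $\mathcal F$ is identifiable.
3. There are $\mathcal N$, $\Phi$, $\varepsilon$ and $C$, depending only on $\mathcal F$, with this property. For every $\mathcal F$-model on $n$ variables and every $\alpha\in(0,\frac12)$, Algorithm 1 returns the DAG with probability at least $1-\alpha$ from any $m\ge C\log(n/\alpha)$ independent samples.

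The algorithm takes time $O(mn^{2d+1})$, and each of its statistics involves at most $2d+1$ variables.

*Proof.* Statements 1 and 2 are equivalent by Theorem 3. Statement 3 implies 2, because two different DAGs cannot each be returned with probability above $1/2$ on the same distribution. Assume 2, take $\gamma$ from Lemma 4, and put $\varepsilon=\gamma/5$.

**Choice of parameters.** Let $\nu$ be the finite measure $M\,d\mu$. We have $|\log k(y\mid z)|\le\log(M(y)/\delta)$, which is $\nu$-integrable. By dominated convergence, the logarithms of the mechanisms of arity $r$ form a compact subset of $L^1(\nu^{r+1})$. Choose a finite set $\Phi$ of bounded functions that approximates each of them within $\varepsilon$ in this norm. Let $b\ge1$ bound the members of $\Phi$ in absolute value.

In the same way, choose a finite $\mathcal N\subseteq\mathcal F$ such that every $k\in\mathcal F$ has some $\hat k\in\mathcal N$ of the same arity $r$ with
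$$\iint|k-\hat k|\,d\mu(y)\,d\nu^r(z)\le\varepsilon/b .$$

**Sampling error.** Each statistic satisfies $|\psi|\le2b$. By Hoeffding's inequality, its sample mean misses its expectation by more than $\varepsilon$ with probability at most $2\exp(-m\varepsilon^2/(8b^2))$. There are $O(n^{2d+1})$ tests. For suitable $C$, all of them are accurate within $\varepsilon$ with probability at least $1-\alpha$. Assume this event.

**Merging.** We show by induction that $A$ stays ancestral and that every output parent set is correct. The marginal on an ancestral $A$ is an $\mathcal F$-model, and it determines the expectations of all tests inside $A$.

Let $u$ be a sink of this submodel, and let $\hat k$ approximate $k_u$. For the candidate $(u,\mathrm{Pa}(u),\hat k)$, the laws $P$ and $Q$ on $A$ differ by at most $\varepsilon/b$ in $L^1$, by (2). Each of its tests inside $A$ has expectation at most $\varepsilon$ in absolute value, so none fails. Some candidate is therefore available.

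Now let $(u,T,k)$ be any available candidate. Its tests inside $A$ have expectations at most $3\varepsilon$ in absolute value. The upper bound in (2) holds for $Q$ as well as for $P$, since $k\le M$. Replacing a test function by the logarithm that it approximates thus changes each of the two expectations by at most $\varepsilon$. The discrepancy in the submodel is at most $5\varepsilon=\gamma$.

By Lemma 4, $u$ is a sink of the submodel and $T$ lists its parents. This completes the induction. ∎

The order $\log n$ is optimal for every regular class. Fix a source, a mechanism $k$ of arity $d$, and a tuple $T$. Consider the $n-d$ models in which one variable outside $T$ has parents $T$ and mechanism $k$, and all others use the source. Each has KL divergence at most $H+\log(1/\delta)$ from the all-source model. Fano's inequality then requires $\Omega(\log n)$ samples to tell them apart.

## 6 Results on Binary Additive Noise Models

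One of the two solvers used in [1] assumes discrete additive noise. We apply Theorem 1 to the binary case.

For a nonempty set $\Pi\subseteq(0,\frac12)$, let $\mathcal F_\Pi$ consist of all mechanisms $y=f(z)\oplus E$. Here $f$ is a Boolean function that depends on all its arguments, and $E$ is an independent Bernoulli variable with rate in $\Pi$. Rates above $\frac12$ are covered by negating $f$. There is no bound on arity and no faithfulness assumption.

**Theorem 6.** $\mathcal F_\Pi$ is identifiable if and only if $\Pi$ does not contain both $p$ and $p'=p^2/(p^2+(1-p)^2)$ for any $p$. If it does, identifiability already fails on three variables.

*Proof.* Call $a=\log((1-p)/p)>0$ the *weight* of the rate $p$. The weight of $p'$ is $2a$.

Suppose $p,p'\in\Pi$, and consider
$$x_1=E_1,\qquad x_2=x_1\oplus E_2,\qquad x_3=(x_1\wedge x_2)\oplus E_3,\tag{8}$$
with rates $p,p,p'$. Given $x_2=0$, the variables $x_1$ and $x_3$ are independent with rate $p'$. Given $x_2=1$, the variable $x_1$ is uniform and $x_3=x_1\oplus E_3$. The law is therefore symmetric in $x_1$ and $x_3$, and exchanging them changes the DAG.

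Conversely, suppose no weight is twice another, and let $u$ be a false sink. Its full conditional has log-odds $\pm b$ everywhere, for some weight $b$. List its children $c_1,\dots,c_r$ in topological order, with weights $a_1,\dots,a_r$.

By (1), the log-odds equal $L_r$, where $L_j=L_0+I_1+\dots+I_j$. The term $L_0$ comes from $k_u$ and is never zero. The term $I_j$ is zero when the function of $c_j$ is insensitive to $x_u$ at the current values of its other parents. Otherwise $I_j=\pm a_j$, and its sign flips with $x_{c_j}$. The sum $L_{j-1}$ does not involve $x_{c_j}$.

We show by downward induction that $L_j$ takes values in $\{-b,0,b\}$. This holds for $j=r$. Assume it for $j$. Where $I_j=0$, we have $L_{j-1}=L_j$. Where $I_j\ne0$, both $L_{j-1}+a_j$ and $L_{j-1}-a_j$ lie in $\{-b,0,b\}$. Since $2a_j\ne b$, this forces $a_j=b$ and $L_{j-1}=0$.

Finally, $I_1\ne0$ somewhere, because the function of $c_1$ depends on $u$. At such a point $L_0=0$, a contradiction. Theorem 1 gives identifiability. ∎

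For example, the class of all noisy Boolean circuits with flip rates in $(1/10,1/4]$ is identifiable. With a compact set of such rates and bounded fan-in, Theorem 5 recovers the circuit's graph from $O(\log n)$ samples.

The bivariate criterion of [8] does not give this result. Take (8) with three equal rates. The conditional model from $x_1$ to $x_3$ is constant when $x_2=0$ and reversible when $x_2=1$. Yet the model belongs to an identifiable class.

## 7 Conclusion

For classes of positive mechanisms without hidden variables, identifiability fails only through false sinks. Under faithfulness, a false sink yields an ambiguity on $d+2$ variables. Under regularity, it yields one on a bounded number of variables, and every identifiable class can be learned from logarithmically many samples through small subproblems. With neither assumption, identifiability is undecidable already for two parents.

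These results concern identifiability of all models in a class, and not identifiability for almost all parameters. The constant in Theorem 5 comes from compactness and is not explicit. Linear mechanisms on the whole real line with positive noise densities fall under Theorems 1 and 2, but they are not regular. It remains open whether analogous results hold for generic identifiability or with hidden variables.
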